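\documentclass[reprint,amsmath,amssymb,aps,pra,nofootinbib]{revtex4-2}
\usepackage{amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathfrak M_\epsilon}
\newcommand{\MC}{\mathfrak M_\epsilon^{\mathrm C}}
\newcommand{\MQ}{\mathfrak M_\epsilon^{\mathrm{CQ}}}
\newcommand{\MI}{\mathfrak M_\epsilon^{\infty}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\av}[1]{\langle#1\rangle}

\begin{document}

\title{Distillability and Quantum Advantage in Privacy-Preserving Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entanglement-assisted classical communication (EACC) can outperform every classical locally differentially private mechanism in hypothesis testing. The known protocols use maximally entangled states. We ask which mixed states can replace them, and in particular whether bound entanglement can. We consider the standard asymmetric and symmetric tests for smoothed point masses on an alphabet of size $v$. Each user and the server may process any number of copies of a given state by local operations and classical communication before the data arrive. For $v=3$ and every even $v\ge4$, we prove that the state gives an advantage in the high-privacy limit if and only if it is distillable. Distillable states attain the optimal quantum error exponents, and all other states attain exactly the classical ones in this limit. For odd $v\ge5$, undistillable states gain at most a factor $1+1/(v^2-1)$, whereas distillable states gain at least $5/3$. The converse is quantitative and independent of dimension and message length: for even $v$, a state that achieves a ratio $R$ can be locally filtered to two qubits with singlet fraction arbitrarily close to, or above, $(R+2)/6$. For arbitrary hypotheses on any alphabet, we bound the high-privacy advantage of undistillable states by $\pi/2$.
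\end{abstract}

\maketitle

\section{Introduction}

Local differential privacy (LDP)~\cite{duchi} lets a server learn about a population from reports that reveal little about any one user. The best error exponent available at a given privacy level defines the privacy--utility tradeoff (PUT) of a testing problem. Quantum reports can improve this tradeoff~\cite{nam}. For the asymmetric and symmetric tests of Ref.~\cite{nam}, the optimal improvement in the high-privacy limit is a factor between $3/2$ and $2$ for every nonbinary alphabet~\cite{yoshida}.

Jung, Nam, and Lee~\cite{jung} showed that the reports can be classical if each user shares entanglement with the server. Their privacy condition for entanglement-assisted classical communication (EACC), called measurement local differential privacy (MLDP), constrains only the user's measurements. Any shared state can therefore be used without affecting privacy. Their protocols achieve the advantage with maximally entangled states. This leaves a question that does not arise when quantum states are transmitted: \emph{which shared states give an advantage?}

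Separable states do not, because revealing the product component to the server turns an MLDP protocol into a classical LDP mechanism. The interesting case is bound entanglement, from which no Bell pairs can be distilled~\cite{hhh}. It includes all entangled states with positive partial transpose (PPT), and there are good reasons to expect it to help. PPT states can yield secret key~\cite{hhho}, exhibit steering~\cite{moroder}, and violate Bell inequalities~\cite{vertesi}. They also give advantages, even unbounded ones, in prepare-and-measure tasks with quantum messages~\cite{carceller,tavakoli}. To our knowledge, the only bound previously available for them in the present task is the general quantum bound of Ref.~\cite{yoshida}.

We show that the dividing line is distillability. Let $F(\sigma)$ be the supremum of the two-qubit singlet fractions reachable from one copy of $\sigma$ by local filtering. For even alphabets, we prove that the high-privacy advantage obtainable from $\sigma$ is at most
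\[
6F(\sigma)-2 .
\]
This equals $1$ for every undistillable state, whether or not it is PPT. A separate argument covers ternary alphabets. In the other direction, distillation followed by the protocol of Ref.~\cite{jung} attains the full quantum PUT. For odd alphabet sizes $v\ge5$, our converse leaves a factor $1+1/(v^2-1)$, which we do not remove.

The closest results we know concern Bell tests with two binary observables per party. Their violation implies distillability~\cite{acin,masanesbell}, and Masanes~\cite{masanesbell} showed that a bipartite state is distillable exactly when many filtered copies violate the CHSH inequality. Two binary observables decompose into qubit blocks. No such decomposition is available for MLDP measurements, which have arbitrarily many settings and outcomes, and for general Bell tests the implication is false~\cite{vertesi}. We instead construct the qubits from a complex Gaussian combination of the user's measurement operators. The privacy constraint bounds a sum of three fourth moments from above. Two of them have lower bounds valid for every state. If the protocol beats the classical PUT, the third must be so small that the filtered qubits are entangled.

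Section~\ref{sec:prelim} recalls the testing problems and known results. Section~\ref{sec:model} defines the PUT of a shared state, and Sec.~\ref{sec:summary} states our results. Section~\ref{sec:analysis} contains the main argument, and Sec.~\ref{sec:conclusion} lists open questions. Supporting proofs appear in the appendices.

\section{Hypothesis-Testing Framework and Preliminaries}\label{sec:prelim}

\subsection{Notation}

All Hilbert spaces are finite dimensional, logarithms are natural, and $[v]=\{1,\dots,v\}$. The user holds system $A$ and the server holds system $S$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. Inverses of positive operators are taken on their supports. We write $\Phi^d$ for the projection onto $d^{-1/2}\sum_{j=0}^{d-1}\ket{jj}$. The relative entropy and Chernoff information are
\begin{align}
D(\omega\|\omega')&=\Tr\omega(\log\omega-\log\omega'),\\
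C(\omega,\omega')&=-\log\inf_{0<s<1}\Tr\omega^s\omega'^{\,1-s}.
\end{align}
For $\epsilon>0$, set
\begin{equation}
\kappa_\epsilon:=e^\epsilon(e^\epsilon-1)^2=\epsilon^2(1+O(\epsilon)).
\end{equation}

\subsection{EACC Protocols and Hypothesis-Testing Scenarios}

An EACC protocol is a pair $\Gamma=(\sigma_{AS},\{\Lambda_{y|x}\})$. Each user shares an independent copy of $\sigma_{AS}$ with the server. On input $x\in[v]$, the user applies the measurement $\{\Lambda_{y|x}\}_y$ and reports its outcome $y$, which ranges over a finite set. By~\cite[Prop.~1]{jung}, the protocol is $\epsilon$-MLDP exactly when
\begin{equation}\label{eq:mldp}
\Lambda_{y|x}\le e^\epsilon\Lambda_{y|x'}\qquad\text{for all }x,x',y.
\end{equation}
If the inputs are independent with distribution $P$, the server holds independent copies of
\begin{equation}
\omega_P(\Gamma)=\sum_{x,y}P(x)\ket y\bra y\otimes\Tr_A[(\Lambda_{y|x}\otimes I)\sigma_{AS}].
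\end{equation}
A classical $\epsilon$-LDP channel $q$ is the special case $\Lambda_{y|x}=q(y|x)I$. A classical-to-quantum (CQ) channel $Q=(Q_x)$ satisfies $\epsilon$-quantum LDP if $Q_x\le e^\epsilon Q_{x'}$ for all $x,x'$. For such a channel, $\omega_P(Q)=\sum_xP(x)Q_x$.

Let $P^0$ be uniform on $[v]$ and let $\delta_h$ be the point mass at $h$. For fixed $\eta\in(0,1]$, put $P^{\eta,h}=\eta\delta_h+(1-\eta)P^0$. The asymmetric task tests $\{P^{\eta,h}\}_{h\in[v]}$ against $P^0$, and the symmetric task identifies $h$. Their error exponents are~\cite{nam,jung}
\begin{align}
A_\eta(\Gamma)&=\min_h D(\omega_{P^{\eta,h}}\|\omega_{P^0}),\\
S_\eta(\Gamma)&=\min_{h\ne h'}C(\omega_{P^{\eta,h}},\omega_{P^{\eta,h'}}).
\end{align}

\subsection{Known Privacy--Utility Tradeoffs}

The PUTs $A_\eta[\mathfrak M]$ and $S_\eta[\mathfrak M]$ are the suprema of these exponents over a class $\mathfrak M$. We denote the classes of $\epsilon$-private classical and CQ channels by $\MC$ and $\MQ$. Statements involving $U_\eta$ apply to both $A_\eta$ and $S_\eta$.

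\begin{theorem}[{\cite[Thm.~3.3]{yoshida}}]\label{thm:known}
Let $t_v=\lfloor v/2\rfloor\lceil v/2\rceil$. For fixed $v\ge3$ and $\eta$, as $\epsilon\to0$,
\begin{gather}
A_\eta[\MC]\sim\frac{t_v\eta^2\epsilon^2}{2v^2},\qquad
S_\eta[\MC]\sim\frac{t_v\eta^2\epsilon^2}{4v(v-1)},\\
\frac{U_\eta[\MQ]}{U_\eta[\MC]}\longrightarrow\frac{v(v-1)}{2t_v}.\label{eq:cqratio}
\end{gather}
\end{theorem}

\begin{theorem}[{\cite[Thm.~2, Cor.~1, Ex.~1]{jung}}]\label{thm:sim}
Every $\epsilon$-MLDP protocol satisfies $U_\eta(\Gamma)\le U_\eta[\MQ]$. Every $d$-dimensional $Q\in\MQ$ has the same two exponents as some $\epsilon$-MLDP protocol with shared state $\Phi^d$.
\end{theorem}

\section{Privacy-Preserving Hypothesis Testing Based on a Given Shared State}\label{sec:model}

\subsection{Preprocessing and the Tradeoffs of a State}

Suppose that a source supplies each user--server pair with a state $\sigma$. Before the input is known, the pair may process it by local operations and classical communication (LOCC), with messages in both directions. This stage does not affect privacy, because Eq.~\eqref{eq:mldp} makes no reference to the state.

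\begin{definition}
The class $\M(\sigma)$ consists of all $\epsilon$-MLDP protocols $(\mathcal L(\sigma),\{\Lambda_{y|x}\})$, where $\mathcal L$ is an LOCC channel. We also set
\begin{equation}
\MI(\sigma):=\bigcup_{m\ge1}\M(\sigma^{\otimes m}).
\end{equation}
\end{definition}

Output dimensions and message alphabets are unrestricted. The class $\M(\sigma)$ contains all protocols of Ref.~\cite{jung} that use $\sigma$, with or without shared randomness. It also contains all classical $\epsilon$-LDP channels.

\subsection{Filtered Singlet Fraction and Distillability}

We measure the entanglement of the source by a quantity studied in Refs.~\cite{hhhfrac,masanesall}.

\begin{definition}[Filtered singlet fraction]
For a bipartite state $\sigma$, let
\begin{equation}
F(\sigma):=\sup_{L=L_A\otimes L_S}\frac{\Tr(\Phi^2L\sigma L^\dagger)}{\Tr(L\sigma L^\dagger)},
\end{equation}
where $L_A$ and $L_S$ are linear maps into $\mathbb C^2$ and the denominator is nonzero.
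\end{definition}

Filtering to $\ket{00}$ shows that $F\ge1/2$. Moreover,
\begin{equation}\label{eq:mono}
\sigma'\propto\sum_kK_k\sigma K_k^\dagger\ \Longrightarrow\ F(\sigma')\le F(\sigma)
\end{equation}
whenever all $K_k$ are product operators, since a filtered copy of $\sigma'$ is a mixture of filtered copies of $\sigma$. This applies to LOCC channels and to conditioning on a local outcome.

A state is \emph{distillable} if LOCC channels acting on sufficiently many copies approximate $\Phi^2$ arbitrarily well. Every two-qubit state whose overlap with $\Phi^2$ exceeds $1/2$ is distillable~\cite{bbpssw}. Hence
\begin{equation}\label{eq:undist}
\sigma\text{ undistillable}\iff F(\sigma^{\otimes m})=\tfrac12\ \text{ for all }m.
\end{equation}
All PPT states are undistillable~\cite{hhh}.

\section{Summary of Main Results}\label{sec:summary}

Our main result bounds both exponents in terms of $F$ alone.

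\begin{theorem}\label{thm:main}
For every state $\sigma$ and all $v\ge2$, $\epsilon>0$, $\eta\in(0,1]$, and $\Gamma\in\M(\sigma)$,
\begin{align}
A_\eta(\Gamma)&\le(6F(\sigma)-2)\,\frac{\eta^2\kappa_\epsilon}{8},\\
1-e^{-S_\eta(\Gamma)}&\le(6F(\sigma)-2)\,\frac{v\eta^2\kappa_\epsilon}{16(v-1)}.
\end{align}
If $v=3$ and $F(\sigma)=1/2$, the factor $6F(\sigma)-2$ can be replaced by $8/9$.
\end{theorem}

For even $v\ge4$, comparison with Theorem~\ref{thm:known} gives
\begin{equation}
\limsup_{\epsilon\to0}\frac{U_\eta[\M(\sigma)]}{U_\eta[\MC]}\le6F(\sigma)-2.
\end{equation}
A limiting ratio $R>1$ therefore certifies $F(\sigma)\ge(R+2)/6>1/2$. The bounds hold at finite $\epsilon$ and contain no dimension, so they remain valid when the number of copies grows as $\epsilon\to0$. This yields the following characterization.

\begin{theorem}\label{thm:dich}
Fix $v\ge3$, $\eta\in(0,1]$, and a state $\sigma$.

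\emph{(a)} If $\sigma$ is distillable, then for every $\epsilon>0$,
\begin{equation}
U_\eta[\MI(\sigma)]=U_\eta[\MQ].
\end{equation}

\emph{(b)} If $\sigma$ is undistillable, and $v=3$ or $v$ is even, then
\begin{equation}
\lim_{\epsilon\to0}\frac{U_\eta[\MI(\sigma)]}{U_\eta[\MC]}=1.
\end{equation}

\emph{(c)} If $\sigma$ is undistillable and $v\ge5$ is odd, this ratio is at least $1$ and its limit superior is at most $1+1/(v^2-1)$.
\end{theorem}

Part (a) follows directly from distillation and Theorem~\ref{thm:sim}. The new content is in (b) and (c). Even in case (c), the two classes of states are well separated: the ratio is at most $25/24$ for undistillable states and, by Eq.~\eqref{eq:cqratio}, at least $5/3$ for distillable ones.

Because the converse is not limited to PPT states, activation effects in distillation carry over to private testing.

\begin{corollary}\label{cor:act}
Let $v=3$ or let $v\ge4$ be even.

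\emph{(a)} For every $m$, there is a state $\sigma$ such that $\M(\sigma^{\otimes m})$ gives no advantage in the high-privacy limit, while $\MI(\sigma)$ attains the CQ PUTs.

\emph{(b)} Let $\sigma_1$ be undistillable but not PPT. There is a PPT state $\sigma_2$ such that neither $\MI(\sigma_1)$ nor $\MI(\sigma_2)$ gives an advantage in this limit, while $\MI(\sigma_1\otimes\sigma_2)$ attains the CQ PUTs.
\end{corollary}

States $\sigma_1$ as in (b) are constructed in the recent preprint~\cite{faisal}. None of our proofs relies on that construction.

Finally, we obtain a bound that does not depend on the choice of hypotheses.

\begin{theorem}\label{thm:general}
Let $F(\sigma)=1/2$ and $\Gamma\in\M(\sigma)$, with any input alphabet. There is a classical $\epsilon$-LDP channel $q$ such that, for all input distributions $P,P'$,
\begin{multline}
D(\omega_P(\Gamma)\|\omega_{P'}(\Gamma))\\
\le\left(\frac\pi2+O(\epsilon)\right)D(\omega_P(q)\|\omega_{P'}(q)).
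\end{multline}
The same channel satisfies this inequality with $C$ in place of $D$. The $O(\epsilon)$ term, as $\epsilon\to0$, is uniform in all other parameters.
\end{theorem}

\section{Converse Bounds and Analysis}\label{sec:analysis}

We first bound the error exponents by a variance of operators on the server's system. We then bound this variance in terms of $F$ and deduce the main results.

\subsection{Reduction to an Operator Variance}

Call a family $H=(H_x)_{x\in[v]}$ of Hermitian operators on $A$ \emph{admissible} if
\begin{equation}
\|H_x-H_{x'}\|\le1\qquad\text{for all }x,x'.
\end{equation}
Write $H_P=\sum_xP(x)H_x$. For a state $\tau$ on $AS$ with server marginal $\rho$, define
\begin{align}
b_\tau(X)&:=\rho^{-1/4}\Tr_A[(X\otimes I)\tau]\rho^{-1/4},\\
V_P(\tau,H)&:=\sum_xP(x)\|b_\tau(H_x-H_P)\|_2^2.
\end{align}

\begin{lemma}\label{lem:red}
Let $\Gamma\in\M(\sigma)$. There are a probability distribution $(p_y)$, states $\tau_y$ with $F(\tau_y)\le F(\sigma)$, and admissible families $H^y$ such that, for all $P,P'$,
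\begin{align}
D(\omega_P\|\omega_{P'})&\le\frac{\kappa_\epsilon}2J(P,P'),\label{eq:Dbound}\\
1-e^{-C(\omega_P,\omega_{P'})}&\le\frac{\kappa_\epsilon}8J(P,P'),\label{eq:Cbound}
\end{align}
where $J(P,P'):=\sum_yp_y\|b_{\tau_y}(H^y_P-H^y_{P'})\|_2^2$.
\end{lemma}

Appendix~\ref{app:red} gives the proof. When the $H_x$ are scalars, $V_P$ is the variance of a random variable confined to an interval of length one, so it is at most $1/4$. We will show that the same bound holds for operators whenever $F(\tau)=1/2$.

\subsection{A Two-Qubit Filtering Inequality}

Fix a state $\tau$, and write $\av Z=\Tr(\tau Z)$ and $c=2F(\tau)-1\ge0$.

\begin{lemma}\label{lem:filter}
Let $X_0,X_1$ be operators on $A$ and $Y_0,Y_1$ operators on $S$. Put $t_{ab}=\av{X_a^\dagger X_a\otimes Y_b^\dagger Y_b}$. Then
\begin{equation}
|\av{X_1^\dagger X_0\otimes Y_1^\dagger Y_0}|\le(1+c)\sqrt{t_{01}t_{10}}+c\sqrt{t_{00}t_{11}}.
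\end{equation}
\end{lemma}

\begin{proof}
For basis vectors $\ket i$ of $A$ and $\ket j$ of $S$, use the filters
\[
L_A=\sum_{a=0}^1\ket a\bra iX_a,\qquad L_S=\sum_{b=0}^1\ket b\bra jY_b.
\]
Sum the inequalities $\Tr(\Phi^2L\tau L^\dagger)\le F(\tau)\Tr(L\tau L^\dagger)$ over $i,j$. With $Z=X_0\otimes Y_0+X_1\otimes Y_1$, the result is $\av{Z^\dagger Z}\le(1+c)\sum_{a,b}t_{ab}$.

Let $\mu=\av{X_1^\dagger X_0\otimes Y_1^\dagger Y_0}$. Replace $X_1$ by $\alpha e^{i\phi}X_1$ and $Y_1$ by $\beta Y_1$, where $\alpha,\beta>0$ and $\phi$ is the phase of $\mu$. Expanding $Z^\dagger Z$ gives
\begin{multline*}
2|\mu|\le(1+c)\left(\frac\beta\alpha t_{01}+\frac\alpha\beta t_{10}\right)\\
+c\left(\frac{t_{00}}{\alpha\beta}+\alpha\beta t_{11}\right).
\end{multline*}
Take the infimum over the independent parameters $\alpha/\beta$ and $\alpha\beta$.
\end{proof}

For $c=0$, this is an inequality of Hillery--Zubairy type~\cite{hz}. Its use below is modeled on the Schwarz inequality for 2-positive maps~\cite{choi} and the known relation between such maps and undistillability~\cite{divincenzo}. Averaging fourth moments over complex Gaussian coefficients is a standard device for noncommutative Khintchine inequalities~\cite{hm}.

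\subsection{The Variance Bound}

\begin{proposition}\label{prop:var}
For every state $\tau$, admissible family $H$, and distribution $P$,
\begin{equation}
4V_P(\tau,H)\le6F(\tau)-2.
\end{equation}
\end{proposition}

\begin{proof}
Restrict $S$ to the support of $\rho=\Tr_A\tau$ and put $\xi=\rho^{1/2}$. Subtracting $H_P$ from every $H_x$, we may assume $\E H_x=0$. Here and below, $x,x'$ are independent with distribution $P$. Define Hermitian operators on $S$ by
\[
B_x:=\xi^{-1}\Tr_A[(H_x\otimes I)\tau]\xi^{-1}.
\]
Then $\E B_x=0$ and, for every operator $Y$ on $S$,
\begin{equation}\label{eq:pair}
\av{H_x\otimes Y}=\Tr(\xi B_x\xi Y).
\end{equation}
Set
\begin{gather*}
T_A=\E H_x^2,\qquad T_S=\E B_x^2,\qquad w=\Tr(\rho T_S),\\
\lambda=V_P(\tau,H)=\E\Tr(\xi B_x\xi B_x).
\end{gather*}
We must show $4\lambda\le1+3c$. We may assume $\lambda>1/4$, which implies $w>0$. Admissibility gives
\begin{equation}\label{eq:TA}
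T_A=\tfrac12\E(H_x-H_{x'})^2\le\tfrac12I.
\end{equation}
Since $\|\xi\|_2=1$, Cauchy--Schwarz applied to $\xi$ and $\xi^{1/2}Y\xi^{1/2}$ gives
\begin{equation}\label{eq:cs}
\Tr(\xi Y\xi Y)\ge(\Tr\rho Y)^2\qquad(Y=Y^\dagger).
\end{equation}

\emph{Step 1: the privacy constraint.}
Admissibility implies
\[
(H_x-H_{x'})^2\otimes(B_x-B_{x'})^2\le I\otimes(B_x-B_{x'})^2.
\]
Evaluate both sides in $\tau$ and average over $x,x'$. Every term in which one of the two indices occurs exactly once has mean zero. Dividing the remaining terms by two yields
\begin{equation}\label{eq:budget}
a_1+a_2+a_3\le w,
\end{equation}
where
\begin{align*}
a_1&=\E\av{H_x^2\otimes B_x^2},\\
a_2&=\E\av{H_xH_{x'}\otimes B_xB_{x'}},\\
a_3&=\av{T_A\otimes T_S}+\E\av{H_xH_{x'}\otimes B_{x'}B_x}.
\end{align*}

\emph{Step 2: two bounds valid for every state.}
The Hermitian operator $W=\E\,H_x\otimes B_x$ has $\av W=\lambda$. Hence
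\begin{equation}
a_2=\av{W^2}\ge\lambda^2.
\end{equation}
Next, let $G$ be any complex linear combination of the $H_x$, and let $B$ be the same combination of the $B_x$. Put $N=B\xi B^\dagger\xi^{-1}$. Equation~\eqref{eq:pair} and cyclicity of the trace give
\begin{equation}\label{eq:N}
\av{G^\dagger\otimes N^\dagger B}=\av{I\otimes N^\dagger N}=\|B\xi B^\dagger\|_2^2.
\end{equation}
For $G=H_x$, apply Cauchy--Schwarz in the state $\tau$ to $I\otimes N$ and $H_x\otimes B_x$. By Eqs.~\eqref{eq:N} and~\eqref{eq:cs},
\[
\av{H_x^2\otimes B_x^2}\ge\Tr(\xi B_x^2\xi B_x^2)\ge(\Tr\rho B_x^2)^2.
\]
Averaging gives $a_1\ge w^2$. Thus Eq.~\eqref{eq:budget} implies
\begin{equation}\label{eq:a3up}
a_3\le w-(w^2+\lambda^2)\le w(1-2\lambda).
\end{equation}

\emph{Step 3: a Gaussian filter.}
Let $z_1,\dots,z_v$ be independent circularly symmetric complex Gaussian variables with $\E|z_i|^2=1$. Define
\[
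G=\sum_iz_i\sqrt{P(i)}\,H_i,\qquad B=\sum_iz_i\sqrt{P(i)}\,B_i,
\]
and let $N=B\xi B^\dagger\xi^{-1}$ as before. The identity $\E\,\bar z_iz_j\bar z_kz_l=\delta_{ij}\delta_{kl}+\delta_{il}\delta_{jk}$ shows that
\begin{equation}\label{eq:a3g}
\E\av{G^\dagger G\otimes B^\dagger B}=a_3.
\end{equation}
In particular $a_3\ge0$, so $\lambda\le1/2$. The same identity gives
\begin{align}
M:=\E\|B\xi B^\dagger\|_2^2
&=\Tr(\xi T_S\xi T_S)+\|\E B_x\xi B_x\|_2^2\nonumber\\
&\ge w^2+\lambda^2\ge2w\lambda.\label{eq:M}
\end{align}
Here we used Eq.~\eqref{eq:cs} and $\|\E B_x\xi B_x\|_2\ge\Tr(\xi\,\E B_x\xi B_x)=\lambda$. We also have
\begin{equation}\label{eq:six}
\E\av{I\otimes B^\dagger B}=w,\qquad \E\av{G^\dagger G\otimes N^\dagger N}\le2M.
\end{equation}
The first relation is immediate. The second is a sixth-moment estimate proved in Appendix~\ref{app:six}, and it is needed only when $c>0$.

Apply Lemma~\ref{lem:filter} with
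\[
(X_0,X_1)=(I,G),\qquad(Y_0,Y_1)=(B,N).
\]
Average over $z$ and apply Cauchy--Schwarz to the two square roots. Equations~\eqref{eq:N}, \eqref{eq:a3g}, and~\eqref{eq:six} give
\begin{equation}\label{eq:key}
M\le(1+c)\sqrt{Ma_3}+c\sqrt{2wM}.
\end{equation}

\emph{Step 4: comparison.}
Put $r=4\lambda\in(1,2]$. Divide Eq.~\eqref{eq:key} by $\sqrt{Mw/2}$ and use Eqs.~\eqref{eq:a3up} and~\eqref{eq:M}. This gives
\[
\sqrt r\le(1+c)\sqrt{2-r}+2c\le\sqrt{2-r}+3c.
\]
Since $\sqrt r+\sqrt{2-r}\le2$, we conclude that
\[
r-1\le\frac{2(r-1)}{\sqrt r+\sqrt{2-r}}=\sqrt r-\sqrt{2-r}\le3c.\qedhere
\]
\end{proof}

\begin{example}
For $c=0$, Eq.~\eqref{eq:key} says that $a_3\ge M$. The classical family $H_x=\pm I/2$, with equally likely signs, has $\lambda=w=1/4$, $a_1=a_2=1/16$, and $a_3=M=1/8$. Every step is then an equality.

The tetrahedral protocol of Ref.~\cite{jung} corresponds, as $\epsilon\to0$, to $\tau=\Phi^2$ and $H_x=\sqrt{3/8}\,\mathbf r_x\cdot\bm\sigma$. Here the $\mathbf r_x$ are the unit vertices of a regular tetrahedron and $\bm\sigma$ is the Pauli vector. For uniform $P$, one finds $\lambda=w=3/8$, $a_1=a_2=9/64$, $a_3=6/64$, and $M=18/64$. Equation~\eqref{eq:budget} and the bounds on $a_1,a_2$ are still equalities. The advantage comes entirely from $a_3<M$.
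\end{example}

For three equally likely inputs, the largest scalar variance is $2/9$. Appendix~\ref{app:three} extends this sharper bound to operators.

\begin{proposition}\label{prop:three}
If $v=3$, $F(\tau)=1/2$, and $H$ is admissible, then $V_{P^0}(\tau,H)\le2/9$.
\end{proposition}

\subsection{Comparison with the Classical and CQ Tradeoffs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:red} and set $\bar V=\sum_yp_yV_{P^0}(\tau_y,H^y)$. Since $P^{\eta,h}-P^0=\eta(\delta_h-P^0)$,
\begin{align*}
\frac1v\sum_hJ(P^{\eta,h},P^0)&=\eta^2\bar V,\\
\frac1{v(v-1)}\sum_{h\ne h'}J(P^{\eta,h},P^{\eta,h'})&=\frac{2v}{v-1}\eta^2\bar V.
\end{align*}
Bounding each minimum by the corresponding average gives
\[
A_\eta(\Gamma)\le\frac{\eta^2\kappa_\epsilon\bar V}2,\qquad
1-e^{-S_\eta(\Gamma)}\le\frac{v\eta^2\kappa_\epsilon\bar V}{4(v-1)}.
\]
Proposition~\ref{prop:var} gives $4\bar V\le6F(\sigma)-2$. If $v=3$ and $F(\sigma)=1/2$, Proposition~\ref{prop:three} gives $4\bar V\le8/9$.
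\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
For (a), fix $Q\in\MQ$ and take the protocol $(\Phi^d,\{\Lambda_{y|x}\})$ from Theorem~\ref{thm:sim}. Distill $\lceil\log_2d\rceil$ approximate Bell pairs and use them to teleport half of a locally prepared $\Phi^d$. This produces states $\sigma_j\to\Phi^d$, each obtained by LOCC from finitely many copies of $\sigma$. The protocols $\Gamma_j=(\sigma_j,\{\Lambda_{y|x}\})$ remain exactly $\epsilon$-MLDP. Both $D$ and $C$ are lower semicontinuous, the latter as a supremum of continuous extended-valued functions. Thus $\liminf_jU_\eta(\Gamma_j)\ge U_\eta(Q)$. Taking the supremum over $Q$ gives one inequality, and Theorem~\ref{thm:sim} gives the other.

For (b) and (c), Eq.~\eqref{eq:undist} lets us apply Theorem~\ref{thm:main} to every $\sigma^{\otimes m}$ with $F=1/2$. The resulting bounds do not depend on $m$. By Theorem~\ref{thm:known}, the limit superior of either ratio is at most $v^2/(4t_v)$. This is $1$ for even $v$ and $v^2/(v^2-1)$ for odd $v$. For $v=3$, the additional factor $8/9$ reduces it to $1$. The ratios are at least $1$ because classical channels are allowed.
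\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:act}]
For each $m$, Watrous~\cite{watrous} constructed a distillable state $\sigma$ such that every local filtering of $\sigma^{\otimes m}$ to two qubits is PPT. Then $F(\sigma^{\otimes m})=1/2$, so Theorems~\ref{thm:main} and~\ref{thm:dich}(a) prove (a). For every non-PPT state $\sigma_1$, there is a PPT state $\sigma_2$ such that $\sigma_1\otimes\sigma_2$ is distillable~\cite{eggeling,vw}. Applying Theorem~\ref{thm:dich} to the three states proves (b). This is the activation argument of Ref.~\cite{sst}.
\end{proof}

Theorem~\ref{thm:general} follows by using Proposition~\ref{prop:var} for all $P$ at once; see Appendix~\ref{app:general}.

\begin{remark}
The gap for odd alphabets disappears if utility is measured by the Holevo information maximized over the input distribution. By Lemma~\ref{lem:red} and Proposition~\ref{prop:var},
\[
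\max_P\sum_xP(x)D(\omega_{\delta_x}\|\omega_P)\le(6F(\sigma)-2)\frac{\kappa_\epsilon}8.
\]
Binary randomized response attains $\epsilon^2/8$ to leading order, while CQ channels attain $(v-1)\epsilon^2/(4v)$~\cite[Cor.~3.2]{yoshida}. The teleportation argument for Theorem~\ref{thm:dich}(a) also applies to this utility. Here a high-privacy advantage is therefore equivalent to distillability for every $v\ge3$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We studied which shared states support a quantum advantage in locally private hypothesis testing with classical messages. For smoothed point masses on ternary and even alphabets, with many-copy preprocessing allowed, these are exactly the distillable states. Bound entanglement leaves the leading high-privacy exponents unchanged, regardless of its dimension, the number of copies per user, and the message length.

Several questions remain. We do not know whether the factor $1+1/(v^2-1)$ for odd $v\ge5$, or the factor $\pi/2$ for arbitrary hypotheses, can be reduced to $1$. Our bounds also do not exclude an advantage from bound entanglement at a fixed positive $\epsilon$. Finally, we do not claim that the slope in $6F-2$ is optimal. It would be useful to know whether a single copy can give an advantage when $F$ is arbitrarily close to $1/2$.

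\appendix

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}

\subsection{Conditioning on the Message}

Let $\sigma'=\mathcal L(\sigma)$ be the shared state of $\Gamma$. Put $\theta=e^\epsilon-1$ and $\Lambda_y=v^{-1}\sum_x\Lambda_{y|x}$. Equation~\eqref{eq:mldp} gives
\begin{equation}\label{eq:sand}
e^{-\epsilon}\Lambda_y\le\Lambda_{y|x}\le e^\epsilon\Lambda_y.
\end{equation}
Let $p_y=\Tr[(\Lambda_y\otimes I)\sigma']$. Outcomes with $p_y=0$ never occur and can be omitted. Define
\begin{align*}
\tau_y&=p_y^{-1}(\Lambda_y^{1/2}\otimes I)\sigma'(\Lambda_y^{1/2}\otimes I),\\
H^y_x&=\theta^{-1}\Lambda_y^{-1/2}\Lambda_{y|x}\Lambda_y^{-1/2}.
\end{align*}
Equation~\eqref{eq:mono} gives $F(\tau_y)\le F(\sigma)$. The family $H^y$ is admissible because, for all $x,x'$,
\[
\Lambda_{y|x}-\Lambda_{y|x'}\le(1-e^{-\epsilon})\Lambda_{y|x}\le\theta\Lambda_y.
\]

Write $\omega_0=\omega_{P^0}$ and $\Delta=\omega_P-\omega_{P'}$. Their blocks indexed by $y$ are $p_y\Tr_A\tau_y$ and $\theta p_y\Tr_A[((H^y_P-H^y_{P'})\otimes I)\tau_y]$, respectively. Hence
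\begin{equation}
\Tr(\omega_0^{-1/2}\Delta\omega_0^{-1/2}\Delta)=\theta^2J(P,P').
\end{equation}
By Eq.~\eqref{eq:sand}, the output $\omega$ under any input distribution has the same support as $\omega_0$ and satisfies $\omega\ge e^{-\epsilon}\omega_0$. We work on this support. Operator monotonicity gives $\omega^{-1/2}\le e^{\epsilon/2}\omega_0^{-1/2}$. Thus any two such outputs satisfy
\begin{equation}\label{eq:metric}
\Tr(\omega^{-1/2}\Delta\omega'^{-1/2}\Delta)\le\kappa_\epsilon J(P,P').
\end{equation}

\subsection{Relative Entropy}

For $t\in[0,1]$, let $\omega(t)=\omega_{P'}+t\Delta$ and $f(t)=D(\omega(t)\|\omega_{P'})$. Then $f(0)=f'(0)=0$. In an eigenbasis of $\omega(t)$ with eigenvalues $\alpha_i$,
\[
f''(t)=\sum_{i,j}|\Delta_{ij}|^2\frac{\log\alpha_i-\log\alpha_j}{\alpha_i-\alpha_j}
\le\sum_{i,j}\frac{|\Delta_{ij}|^2}{\sqrt{\alpha_i\alpha_j}}.
\]
The quotient is read as $1/\alpha_i$ when $\alpha_i=\alpha_j$. The inequality holds because the logarithmic mean dominates the geometric mean. By Eq.~\eqref{eq:metric}, $f''(t)\le\kappa_\epsilon J(P,P')$. Integrating twice proves Eq.~\eqref{eq:Dbound}.

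\subsection{Chernoff Information}

For $\alpha,\beta>0$ and $s\in[0,1]$, we claim that
\begin{equation}\label{eq:scalar}
s\alpha+(1-s)\beta-\alpha^s\beta^{1-s}\le\frac{(\alpha-\beta)^2}{8\sqrt{\alpha\beta}}.
\end{equation}
By homogeneity, it suffices to take $\alpha=e^u$ and $\beta=e^{-u}$ with $u\ne0$. Put $g=(2s-1)u$ and $k=u^{-1}\sinh u-1$, so that $0\le k\le\cosh u-1$. The claim becomes
\[
1+g+kg-e^g\le\tfrac12(\cosh u-1)^2.
\]
For $g\le0$, the left side is nonpositive. For $g\ge0$, it is at most $kg-g^2/2\le k^2/2$. This proves Eq.~\eqref{eq:scalar}.

Let $\omega_P$ and $\omega_{P'}$ have eigenpairs $(\alpha_i,\phi_i)$ and $(\beta_j,\psi_j)$. Apply Eq.~\eqref{eq:scalar} to $\alpha_i,\beta_j$, multiply by $|\langle\phi_i|\psi_j\rangle|^2$, and sum. Since $\bra{\phi_i}\Delta\ket{\psi_j}=(\alpha_i-\beta_j)\langle\phi_i|\psi_j\rangle$,
\[
1-\Tr\omega_P^s\omega_{P'}^{1-s}\le\tfrac18\Tr(\omega_P^{-1/2}\Delta\omega_{P'}^{-1/2}\Delta).
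\]
Taking the supremum over $s$ and using Eq.~\eqref{eq:metric} proves Eq.~\eqref{eq:Cbound}.

\section{The Sixth-Moment Estimate}\label{app:six}

We prove the inequality in Eq.~\eqref{eq:six}. Regard operators on $AS$ as Hilbert--Schmidt vectors, and set
\begin{align*}
h_k&=\sqrt{P(k)}\,H_k\otimes I,\\
n_{ij}&=\sqrt{P(i)P(j)}\,(I\otimes B_i\xi B_j\xi^{-1})\tau^{1/2}.
\end{align*}
Let $n_0=\sum_in_{ii}$ and $\nu=\sum_{i,j}\|n_{ij}\|_2^2$. Since $(I\otimes N)\tau^{1/2}=\sum_{i,j}z_i\bar z_jn_{ij}$, Eq.~\eqref{eq:N} gives
\[
M=\|n_0\|_2^2+\nu.
\]
The quantity to be bounded is $\E\|\sum_{k,i,j}z_kz_i\bar z_j\,h_kn_{ij}\|_2^2$. Write
\[
z_kz_i\bar z_j=\chi_{kij}+\delta_{ij}z_k+\delta_{kj}z_i.
\]
By Wick's formula, each $\chi_{kij}$ is orthogonal to every $z_l$, and
\[
\E\,\overline{\chi_{k'i'j'}}\,\chi_{kij}=\delta_{jj'}(\delta_{kk'}\delta_{ii'}+\delta_{ki'}\delta_{ik'}).
\]
Equation~\eqref{eq:TA} says that $\sum_kh_k^2\le I/2$. The cubic part therefore contributes at most
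\[
2\sum_{k,i,j}\|h_kn_{ij}\|_2^2\le\nu.
\]
Both the row and the column formed by the $h_k$ have squared norm at most $1/2$. The linear part therefore contributes
\[
\sum_k\Big\|h_kn_0+\sum_jh_jn_{kj}\Big\|_2^2\le\|n_0\|_2^2+\nu.
\]
The total is at most $\|n_0\|_2^2+2\nu\le2M$.

\section{Proof of Proposition~\ref{prop:three}}\label{app:three}

Define $\xi$ and $B_x$ as in the proof of Proposition~\ref{prop:var}. With $\zeta=e^{2\pi i/3}$, put
\[
G=\sum_{x=1}^3\zeta^xH_x,\qquad B=\sum_{x=1}^3\zeta^xB_x.
\]
For a unit vector $\psi$, the three numbers $\bra\psi H_x\ket\psi$ lie in an interval of length one. The convex function $(s_1,s_2,s_3)\mapsto|\sum_x\zeta^xs_x|$ is invariant under common shifts and is at most $1$ on $\{0,1\}^3$. Hence $G$ has numerical radius at most $1$.

Ando's theorem~\cite{ando} states that any such operator has the form $G=2(I-K^\dagger K)^{1/2}K$ for a contraction $K$. Set $X_0=K$ and $X_1=(I-K^\dagger K)^{1/2}$. Then
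\[
G=2X_1^\dagger X_0,\qquad X_0^\dagger X_0+X_1^\dagger X_1=I.
\]
For arbitrary $Y_0,Y_1$, let $\mu=\av{X_1^\dagger X_0\otimes Y_1^\dagger Y_0}$. Lemma~\ref{lem:filter} with $c=0$ gives $|\mu|\le\sqrt{t_{01}t_{10}}$, and Cauchy--Schwarz gives $|\mu|\le\sqrt{t_{00}t_{11}}$. Multiplying these bounds and using the arithmetic--geometric mean inequality yields
\[
4|\mu|^2\le(t_{00}+t_{10})(t_{01}+t_{11})=\|Y_0\xi\|_2^2\,\|Y_1\xi\|_2^2.
\]
By Eq.~\eqref{eq:pair}, $2\mu=\Tr[(Y_0\xi)B(Y_1\xi)^\dagger]$. The operators $Y_0\xi$ and $Y_1\xi$ are arbitrary, so $\|B\|\le1$. Parseval's identity on $\mathbb Z_3$ and H\"older's inequality now give
\[
V_{P^0}(\tau,H)=\tfrac29\|\xi^{1/2}B\xi^{1/2}\|_2^2\le\tfrac29\|B\|^2\Tr\xi^2\le\tfrac29.
\]

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Apply Lemma~\ref{lem:red}, fix $y$, and regard $b_x=b_{\tau_y}(H^y_x)$ as points in the real Hilbert space of Hermitian operators. The center $o$ of their smallest enclosing ball is a convex combination of points on its boundary. Take the weights of this combination as $P$. The squared radius is then $V_P(\tau_y,H^y)$, which is at most $1/4$ by Proposition~\ref{prop:var}. We can thus define unit vectors
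\[
u_x=2(b_x-o)\oplus\sqrt{1-4\|b_x-o\|_2^2}.
\]

We round these vectors by the method of Rietz and Nesterov~\cite{rietz,nesterov}. For a standard real Gaussian vector $g$, let $s_x=\operatorname{sgn}(g\cdot u_x)$. Then
\[
\E s_xs_{x'}=\frac2\pi\arcsin(u_x\cdot u_{x'}).
\]
The Taylor coefficients of $\arcsin$ are nonnegative. By the Schur product theorem, this matrix dominates $2/\pi$ times the Gram matrix of the $u_x$. Writing $\ell=P-P'$ and using $\sum_x\ell(x)=0$, we obtain
\begin{equation}\label{eq:round}
\E\Big(\sum_x\ell(x)s_x\Big)^2\ge\frac8\pi\Big\|\sum_x\ell(x)b_x\Big\|_2^2.
\end{equation}

Let $\pi_y$ be the distribution of $s\in\{\pm1\}^v$, and put $t=\tanh(\epsilon/2)$. Define
\[
q(y,s,j|x)=p_y\pi_y(s)\frac{1+jts_x}2,\qquad j\in\{\pm1\}.
\]
This channel is $\epsilon$-LDP because $(1+t)/(1-t)=e^\epsilon$. Conditioned on $(y,s)$, the laws of $j$ under $P$ and $P'$ have total variation distance $\gamma=\frac t2|\sum_x\ell(x)s_x|$. Their relative entropy is at least $2\gamma^2$ by Pinsker's inequality. Their Bhattacharyya coefficient is at most $\sqrt{1-\gamma^2}\le1-\gamma^2/2$. Averaging over $(y,s)$ and using Eq.~\eqref{eq:round} gives
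\begin{align*}
D(\omega_P(q)\|\omega_{P'}(q))&\ge\frac{4t^2}\pi J(P,P'),\\
C(\omega_P(q),\omega_{P'}(q))&\ge\frac{t^2}\pi J(P,P').
\end{align*}
The bound on the radius also gives $J\le1$. For $\kappa_\epsilon<8$, Eq.~\eqref{eq:Cbound} therefore implies
\[
C(\omega_P(\Gamma),\omega_{P'}(\Gamma))\le\frac{\kappa_\epsilon J(P,P')}{8-\kappa_\epsilon}.
\]
Together with Eq.~\eqref{eq:Dbound}, this proves both comparisons with the factor
\[
\frac{\pi\kappa_\epsilon}{t^2(8-\kappa_\epsilon)}=\frac\pi2+O(\epsilon).
\]

\begin{thebibliography}{99}
\bibitem{duchi} J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright, Local privacy and statistical minimax rates, in \emph{Proc. FOCS} (2013).
\bibitem{nam} S.-H. Nam \emph{et al.}, Quantum advantage in locally differentially private hypothesis testing, arXiv:2501.10152.
\bibitem{yoshida} Y. Yoshida, Optimal quantum locally differentially private mechanisms in the high-privacy regime, arXiv:2605.27278.
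\bibitem{jung} J.-H. Jung, S.-H. Nam, and S.-H. Lee, Quantum advantage in privacy-preserving hypothesis testing via entanglement-assisted classical communication, arXiv:2611.34029.
\bibitem{hhh} M. Horodecki, P. Horodecki, and R. Horodecki, Phys. Rev. Lett. \textbf{80}, 5239 (1998).
\bibitem{hhho} K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim, Phys. Rev. Lett. \textbf{94}, 160502 (2005).
\bibitem{moroder} T. Moroder, O. Gittsovich, M. Huber, and O. G\"uhne, Phys. Rev. Lett. \textbf{113}, 050404 (2014).
\bibitem{vertesi} T. V\'ertesi and N. Brunner, Nat. Commun. \textbf{5}, 5297 (2014).
\bibitem{carceller} C. Roch i Carceller and A. Tavakoli, Bound entangled states are useful in prepare-and-measure scenarios, arXiv:2410.15388.
\bibitem{tavakoli} A. Tavakoli, C. Roch i Carceller, L. Tendick, and T. V\'ertesi, Unlimited quantum correlation advantage from bound entanglement, arXiv:2504.06395.
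\bibitem{acin} A. Ac\'in, V. Scarani, and M.~M. Wolf, Bell inequalities and distillability in $N$-quantum-bit systems, arXiv:quant-ph/0206084.
\bibitem{masanesbell} Ll. Masanes, Asymptotic violation of Bell inequalities and distillability, Phys. Rev. Lett. \textbf{97}, 050503 (2006).
\bibitem{hhhfrac} M. Horodecki, P. Horodecki, and R. Horodecki, Phys. Rev. A \textbf{60}, 1888 (1999).
\bibitem{masanesall} Ll. Masanes, Phys. Rev. Lett. \textbf{96}, 150501 (2006).
\bibitem{bbpssw} C.~H. Bennett, G. Brassard, S. Popescu, B. Schumacher, J.~A. Smolin, and W.~K. Wootters, Phys. Rev. Lett. \textbf{76}, 722 (1996).
\bibitem{faisal} I. Faisal, Bound entanglement with negative partial transpose exists in every local dimension at least three, arXiv:2611.34921.
\bibitem{hz} M. Hillery and M.~S. Zubairy, Phys. Rev. Lett. \textbf{96}, 050503 (2006).
\bibitem{choi} M.-D. Choi, Illinois J. Math. \textbf{18}, 565 (1974).
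\bibitem{divincenzo} D.~P. DiVincenzo, P.~W. Shor, J.~A. Smolin, B.~M. Terhal, and A.~V. Thapliyal, Phys. Rev. A \textbf{61}, 062312 (2000).
\bibitem{hm} U. Haagerup and M. Musat, J. Funct. Anal. \textbf{250}, 588 (2007).
\bibitem{watrous} J. Watrous, Many copies may be required for entanglement distillation, Phys. Rev. Lett. \textbf{93}, 010502 (2004).
\bibitem{eggeling} T. Eggeling, K.~G.~H. Vollbrecht, R.~F. Werner, and M.~M. Wolf, Phys. Rev. Lett. \textbf{87}, 257902 (2001).
\bibitem{vw} K.~G.~H. Vollbrecht and M.~M. Wolf, Phys. Rev. Lett. \textbf{88}, 247901 (2002).
\bibitem{sst} P.~W. Shor, J.~A. Smolin, and B.~M. Terhal, Phys. Rev. Lett. \textbf{86}, 2681 (2001).
\bibitem{ando} T. Ando, Structure of operators with numerical radius one, Acta Sci. Math. (Szeged) \textbf{34}, 11 (1973).
\bibitem{rietz} R.~E. Rietz, A proof of the Grothendieck inequality, Israel J. Math. \textbf{19}, 271 (1974).
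\bibitem{nesterov} Y. Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, Optim. Methods Softw. \textbf{9}, 141 (1998).
\end{thebibliography}

\end{document}
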